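\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{df}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\E}{{\sf E}}
\newcommand{\p}{{\sf P}}
\newcommand{\var}{{\sf var}\,}
\newcommand{\KL}{{\sf KL}}
\newcommand{\ind}{\mathbb I}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\CV}{\widehat{Err}_K}

\begin{document}
\centerline{SHARPNESS OF THE BONFERRONI BOUND AND EXACT THRESHOLDS}
\centerline{FOR THE IDENTIFICATION OF SIGNIFICANT FACTORS}
\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Multifactor dimensionality reduction (MDR) scores every collection of $r$ factors out of $n$ and reports the best one. The collections overlap, so their scores are dependent. We prove that, for independent uniformly distributed factors, the Bonferroni bound for this search is nevertheless sharp up to a constant. This holds for every sample size and every score determined by the partition of the sample into cells. No other law of the factors has this property. We then find the exact sample size at which cross-validated MDR begins to identify the significant factors, both for fixed and for growing $r$. For fixed $r$ the number of folds does not affect the threshold. For weak interactions of high order with well-filled cells, the best number of folds is five. We also obtain the limit law of the minimal error estimate under pure noise.

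\vskip 10mm
\noindent 1. INTRODUCTION

Suppose that a random response $Y$ is observed together with discrete factors $X_1,\ldots,X_n$, and that only $r$ of them influence it. In genetic association studies $Y$ records a disease, the factors are genotypes, and $n$ is very large. The MDR method of Ritchie et al.\ (2001) looks for the significant factors by exhaustive search. Each collection of $r$ factors splits the sample into cells, a prediction is fitted in every cell, and the collection with the least cross-validated error is reported.

A mathematical theory of this approach was developed by Bulinski (2013), Bulinski and Rakitko (2014) and Bulinski and Kozhevin (2016). It provides strong consistency and central limit theorems for the error estimates as the sample size $N$ grows, with $n$ and $r$ fixed. The simulations of Bulinski and Rakitko (2014) point to what this theory leaves open. With 50 independent uniform factors, ten folds and $N=500$, the search found the right collection in 69 to 99 percent of the runs, depending on the model. How many observations does the search need? How should the number of folds be chosen? How small an error will be found in pure noise? For MDR the last two questions were studied by simulation. Motsinger and Ritchie (2006) recommended five folds in place of ten, and Pattin et al.\ (2009) fitted an extreme value law to permuted data.

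All three questions concern the extreme of about $n^r$ statistics built from only $n$ columns of data. The Bonferroni inequality counts them as separate trials, and in general it errs by a power of $n$. For instance, if a good score is caused by one exceptional factor, there are really $n$ trials. This obstruction is familiar from subgraphs of random graphs (Bollob\'as (1981)) and from nonhierarchical random energy models (Bolthausen and Kistler (2006, 2009), Kistler and Sebastiani (2021)). In those theories every subcollection imposes a separate constraint.

Our main result, Theorem \ref{main}, states that for uniform factors the obstruction never occurs if the score ignores the names of the cells. The probability that some collection passes a given level is then of order $\min\{1,n^rp\}$, where $p$ is the probability for one collection. The constants depend only on $r$ and the number of levels of a factor. No smoothness, stability or asymptotic normality of the score is needed, and $N$ is arbitrary. The reason is that adding one factor to another, modulo the number of levels, preserves the cells. We show that such additions can always share the improbability of an event equally among the $r$ factors. Thus the whole search can be analysed through a single contingency table.

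Sharp thresholds for recovering significant factors are known for likelihood-based procedures that use the law of the response (Malyutov (1978), Scarlett and Cevher (2017)). For an unknown noiseless Boolean response, Beretta et al.\ (2026) found the sample size up to a constant. The largest spurious fit in linear regression was studied by Fan et al.\ (2018). These works do not treat the cross-validated search. For that search, Theorem \ref{fixed} gives the exact threshold when $r$ is fixed. Theorem \ref{growing} gives it when the number of cells is comparable with $N$, together with the best threshold among all procedures. Theorem \ref{gumbel} gives the null law. Throughout, $r$ is known and the irrelevant factors are independent. Theorems \ref{fixed} and \ref{gumbel} do not require uniform factors.

Section 2 fixes the notation and proves three lemmas. Section 3 is devoted to the main theorem. Thresholds are derived in Section 4, and the limit theorem in Section 5.

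\vskip 10mm
\noindent 2. NOTATION AND AUXILIARY RESULTS

The factors take values in $\Z_q=\{0,\ldots,q-1\}$, where $q\ge2$ is any integer. The response takes values in a finite set $\mathbb Y$ of integers. A binary response has values $\pm1$, and then $\mathbb Y=\{-1,0,1\}$. We observe independent copies $(X^j,Y^j)$, $j=1,\ldots,N$, of $(X,Y)$. The {\it column} of the $i$-th factor is ${\bf X}_i=(X_i^1,\ldots,X_i^N)\in\Z_q^N$. A {\it collection} is a subset $\beta$ of $[n]=\{1,\ldots,n\}$ with $r$ elements. The $M=q^r$ possible values of $X_\beta=(X_i)_{i\in\beta}$ are its {\it cells}. Logarithms are natural, and $\KL$ is the Kullback--Leibler divergence.

For a penalty $\psi:\mathbb Y\to\mathbb R_+$, the error of a predictor $f$ is $\E\,\psi(Y)|Y-f(X)|$. Fix $K\ge2$ and split $[N]$ into folds $S_1,\ldots,S_K$ of sizes $N/K+O(1)$. As in Bulinski and Rakitko (2014), a collection is scored by
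\begin{equation}\label{cv}
\CV(\beta)=\frac1K\sum_{k=1}^K\frac1{|S_k|}\sum_{j\in S_k}\widehat\psi_k(Y^j)\,|Y^j-\widehat f_k(X^j_\beta)|.
\end{equation}
Here $\widehat f_k(x)$ minimizes over $z\in\mathbb Y$ the sum of $\widetilde\psi_k(Y^j)|Y^j-z|$ over all $j\notin S_k$ with $X_\beta^j=x$. The functions $\widehat\psi_k$ and $\widetilde\psi_k$ are consistent estimates of $\psi$ computed from the responses. Ties are resolved by a fixed order on $\mathbb Y$, in favour of $0$ in the binary case.

A tuple of columns $x=(x_1,\ldots,x_r)$ defines a partition $\Pi(x)$ of $[N]$. Two observations belong to the same class if they agree in all $r$ columns.

\begin{df}
A set $\cE\subset(\Z_q^N)^r$ is {\rm model-free} if the relation $x\in\cE$ is determined by $\Pi(x)$. A score $T(\beta)$ is {\rm model-free} if it is a function, the same for all $\beta$, of $\Pi({\bf X}_\beta)$, the responses and a random element $U$ independent of the data.
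\end{df}

The estimate \eqref{cv} is model-free. So are its leave-one-out and repeated versions, the training error, Pearson's statistic and the empirical mutual information.

The first lemma is the key step. A basis of $\Z_q^r$ is the system of rows $e_1,\ldots,e_r$ of a matrix invertible over $\Z_q$. For $B\subset[r]$ let $V_B$ be the subgroup generated by $e_i$, $i\in B$.

\begin{Lem}\label{exchange}
Let $\varphi$ be a real function on the subgroups of $\Z_q^r$ with $\varphi(\{0\})=0$. Suppose that, for some $D\ge0$ and all subgroups $V,V'$,
\begin{equation}\label{super}
\varphi(V)+\varphi(V')\le\varphi(V+V')+\varphi(V\cap V')+D.
\end{equation}
Then there is a basis such that $\varphi(V_B)\le|B|\big(\varphi(\Z_q^r)/r+D\big)$ for all $B\subset[r]$.
\end{Lem}

{\it Proof.} For a given basis put $t=\max_{B\ne\emptyset}\varphi(V_B)/|B|$, and call the sets attaining this maximum {\it tight}. Choose a basis with the least $t$ and, subject to that, the least number of tight sets. Put $\chi(B)=\varphi(V_B)-t|B|$, so that $\chi\le0$. Take a tight set $B_0$. Let $B$ be maximal by inclusion among the sets satisfying
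$$
B\supset B_0,\qquad\chi(B)\ge-D|B|.
$$
If $B=[r]$, then $t\le\varphi(\Z_q^r)/r+D$, as required.

Otherwise take $i\in B_0$ and $j\notin B$, and replace $e_i$ by $e_i+e_j$. Denote the subgroups for the new basis by $V'_S$. They coincide with $V_S$ unless $i\in S$ and $j\notin S$. In that case
$$
V_S'+V_B=V_{S\cup B\cup\{j\}},\qquad V'_S\cap V_B=V_{(S\cap B)\setminus\{i\}}.
$$
The two index sets on the right have total size $|S|+|B|$. By \eqref{super} and the maximality of $B$,
\begin{align*}
\varphi(V_S')-t|S|&\le\chi(S\cup B\cup\{j\})+\chi((S\cap B)\setminus\{i\})-\chi(B)+D\\
&<-D(|B|+1)+0+D|B|+D=0.
\end{align*}
So every set whose subgroup has changed, including $B_0$, now has ratio below $t$. The new basis has either a smaller maximum, or the same maximum and fewer tight sets. This contradicts our choice. $\square$

\medskip
The next lemma is the second moment method for spread measures (cf.\ Frankston et al.\ (2021)).

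\begin{Lem}\label{second}
Let $n\ge r$ columns be independent with an arbitrary common law $\mu$. Let $\cE\subset(\Z_q^N)^r$ and $L\ge1$. Suppose that $\cE$ carries a probability measure whose marginal on each $B\subset[r]$ has density at most $L^{|B|}$ with respect to $\mu^B$. Then the probability $P$ that some $r$ columns with distinct indices form an element of $\cE$ satisfies
$$
P\ge(1+2rL/n)^{-r},\qquad 1-P\le2\exp\{-n/(5r^2L)\}.
$$
\end{Lem}

{\it Proof.} Let $h$ be the density of the measure and $h_B$ its marginal densities. Take $r$ disjoint groups of $l$ columns. Let $Z$ be the average of $h$ over the $l^r$ tuples whose $i$-th column comes from the $i$-th group. Then $\E Z=1$. The fraction of pairs of tuples whose indices agree exactly on $B$ is at most $l^{-|B|}$. Hence
$$
\E Z^2\le\sum_Bl^{-|B|}\int h_B^2\,d\mu^B\le(1+L/l)^r,
$$
and $\p(Z>0)\ge(1+L/l)^{-r}$ by the Cauchy--Schwarz inequality. The choice $l=\lfloor n/r\rfloor\ge n/(2r)$ gives the first bound. For $l=\lceil rL\rceil$ the probability is at least $1/e$. We can make $\lfloor n/(2r^2L)\rfloor$ such attempts on disjoint sets of columns, which gives the second bound. $\square$

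\medskip
The last lemma records the known fact that, for an empirical minimizer, cross-validation never reports less than the training error (cf.\ Kearns and Ron (1999)).

\begin{Lem}\label{train}
Let $\ell_1,\ldots,\ell_K$ be real functions on a finite set and $\ell=\sum_k\ell_k$. If $f_k$ minimizes $\ell-\ell_k$ to within $\delta$ for each $k$, then $\sum_k\ell_k(f_k)\ge\min\ell-K\delta$.
\end{Lem}

{\it Proof.} Let $f$ minimize $\ell$. Then
$$
\ell_k(f_k)=\ell(f_k)-(\ell-\ell_k)(f_k)\ge\ell(f)-(\ell-\ell_k)(f)-\delta=\ell_k(f)-\delta.
$$
It remains to sum over $k$. $\square$

\vskip 10mm
\noindent 3. EXHAUSTIVE SEARCH WITH A MODEL-FREE SCORE

\begin{Th}\label{main}
Let the factors be independent and uniform on $\Z_q$, and put $C=20r^2q^{3r^2}$. Take any $N\ge1$, any $n\ge r$ and any nonempty model-free set $\cE$. Let $p=\p({\bf X}_\beta\in\cE)$ for one collection $\beta$, and let $P$ be the probability that ${\bf X}_\beta\in\cE$ for at least one $\beta$. Then
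\begin{equation}\label{two}
(2C)^{-r}\min\{1,n^rp\}\le P\le\min\{1,n^rp\}
\end{equation}
and
\begin{equation}\label{miss}
1-P\le2\exp\{-np^{1/r}/C\}.
\end{equation}
\end{Th}

{\it Proof.} The upper bound in \eqref{two} is the Bonferroni inequality. For the other bounds we construct a measure to which Lemma \ref{second} applies.

Let $\mu$ be the uniform law on $(\Z_q^N)^r$ and $\nu=\mu(\cdot\,|\,\cE)$. For $v\in\Z_q^r$ write $v\cdot x=\sum_iv_ix_i\in\Z_q^N$. For a subgroup $V$ of $\Z_q^r$, let $\cF_V$ be the $\sigma$-algebra generated by $v\cdot x$, $v\in V$, and put
$$
h_V=\mu(\cE\,|\,\cF_V)/p.
$$
These functions are positive on $\cE$. Conditioning on $\cF_V$ means averaging each of the $N$ rows of $x$ over its translations by the annihilator $V^\perp$. Since $V^\perp+V'^\perp=(V\cap V')^\perp$, we have $\E_\mu(h_{V'}|\cF_V)=h_{V\cap V'}$. Moreover, $h_{V+V'}$ is the density of $\nu$ on $\cF_{V+V'}$. Therefore, with $0/0=0$,
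$$
\E_\nu\frac{h_Vh_{V'}}{h_{V+V'}h_{V\cap V'}}\le\E_\mu\frac{h_Vh_{V'}}{h_{V\cap V'}}\le\E_\mu h_V=1.
$$
Every subgroup is generated by at most $r$ elements, so there are at most $q^{2r^2}$ pairs $V,V'$. By Markov's inequality there is a set $\cE_1\subset\cE$ with $\nu(\cE_1)\ge1/2$ such that, for each $x\in\cE_1$, the function $\varphi(V)=\log h_V(x)$ satisfies \eqref{super} with $e^D=2q^{2r^2}$. Here $\varphi(\{0\})=0$ and $\varphi(\Z_q^r)=\log(1/p)$. Lemma \ref{exchange} provides a basis, depending on $x$, for which
\begin{equation}\label{bal}
h_{V_B}(x)\le L_0^{|B|},\quad B\subset[r],\qquad\mbox{where }L_0=2q^{2r^2}p^{-1/r}.
\end{equation}

Let $g$ be the matrix of this basis and $gx=(e_1\cdot x,\ldots,e_r\cdot x)$. An invertible matrix only renames the cells. So it preserves $\Pi$, $\cE$, $\mu$ and $\nu$. Write $h_B=\mu(\cE\,|\,x_i,i\in B)/p$ for the marginal densities of $\nu$. By this invariance $h_{V_B}(x)=h_B(gx)$. Thus \eqref{bal} says that $gx$ belongs to
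$$
\cE_2=\{x\in\cE:\ h_B(x)\le L_0^{|B|}\mbox{ for all }B\subset[r]\}.
$$
Hence $\cE_1$ is covered by at most $q^{r^2}$ sets $g^{-1}\cE_2$ of equal $\nu$-measure, and $\nu(\cE_2)\ge q^{-r^2}/2$.

Consider the measure $\nu(\cdot\,|\,\cE_2)$. Its marginal density on a nonempty $B$ is at most $h_B/\nu(\cE_2)$, and it vanishes where $h_B>L_0^{|B|}$. So it is bounded by $L^{|B|}$, where $L=4q^{3r^2}p^{-1/r}$. Lemma \ref{second} now gives \eqref{miss} and the inequality $P\ge(1+C/(np^{1/r}))^{-r}$, which implies \eqref{two}. $\square$

\begin{Rem}
The constant $C$ is far too large for numerical use. What matters is that it does not depend on $N$, $n$ or $\cE$. In particular, the critical number of factors is $p^{-1/r}$ up to a multiplier $n^{o(1)}$ whenever $r^2\log q=o(\log n)$. For the estimate \eqref{cv} under pure noise, Section 5 gives the exact asymptotic constant.
\end{Rem}

\begin{Rem}
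For $r\ge2$ the property \eqref{two} characterizes the uniform law. Let the common law of the factors be nonuniform on its support, and let $\rho_1>\rho_2$ be its two largest distinct probabilities. Put $a=\rho_1^{r-1}\rho_2$ and $n=\lceil a^{-l/r}\rceil$, where $l$ is large. Let $\cE$ be the model-free event that observations $1,\ldots,l$ belong to one class, of size at most $(a+\rho_1^r)N/2$.

Take $N$ large enough for the given $l$. By the law of large numbers $p\ge a^l/2$, so $n^rp\ge1/2$. Also, with probability at least $1-1/n$, every cell of probability $\rho_1^r$ in every collection exceeds the stated size. Then $\cE$ can occur only if some factor repeats a level of probability at most $\rho_2$ in the first $l$ observations. Thus $P\le nq\rho_2^l+1/n$. Since $\rho_2<a^{1/r}$, this is $O(n^{-\delta})$ for some $\delta>0$.
\end{Rem}

We turn to identification. Until the end of Section 4, $\alpha$ is the significant collection. The remaining factors, called {\it irrelevant}, are independent of $(X_\alpha,Y)$ and of each other, and have a common law $\rho$ with positive probabilities. Identification is {\it right} if $\alpha$ has a strictly better score than every other collection.

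Let $T$ be a model-free score to be minimized. Condition on ${\bf X}_\alpha$, the responses and $U$. For $A\subsetneq\alpha$ let $p_A$ be the conditional probability that $T(\beta)\le T(\alpha)$ for one collection $\beta$ with $\beta\cap\alpha=A$. These numbers do not depend on $n$.

\begin{Cor}\label{ident}
Let $\rho$ be uniform and $n\ge2r$. For any $N$, any law of $(X_\alpha,Y)$ and any model-free score, the conditional probability of wrong identification lies between $(4C)^{-r}\Delta$ and $2^r\Delta$, where
$$
\Delta=\min\Big\{1,\ \max_{A\subsetneq\alpha}n^{r-|A|}p_A\Big\}.
$$
The conditional probability of right identification is at most $2\exp\{-n/(2Cn_*)\}$, where $n_*=\min_Ap_A^{-1/(r-|A|)}$.
\end{Cor}

{\it Proof.} The partition $\Pi({\bf X}_\beta)$ is the common refinement of $\Pi({\bf X}_A)$ and $\Pi({\bf X}_{\beta\setminus A})$. Under our conditioning, the event $T(\beta)\le T(\alpha)$ is therefore model-free in the $r-|A|$ irrelevant columns. Apply Theorem \ref{main} to the $n-r\ge n/2$ irrelevant factors for each $A$ with $p_A>0$. $\square$

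\medskip
So $n_*$ is, up to a constant, the number of irrelevant factors that the given sample and score can tolerate.

\vskip 10mm
\noindent 4. SAMPLE SIZE NEEDED FOR IDENTIFICATION

First let $r$ and the law of $(X_\alpha,Y)$ be fixed. Denote by $e_*$ the least error of a predictor $f(X_\alpha)$. For $A\subsetneq\alpha$ put $b=r-|A|$, and let $P_A$ be the law of $(X_A,Y)$. Let $\mathcal Q_A$ consist of all laws $Q$ of $(X_A,Y,W)$, with $W\in\Z_q^b$, that have marginal $P_A$. The vector $W$ represents $b$ irrelevant factors that happen to fit the sample. Set
$$
Err(Q)=\min_f\E_Q\,\psi(Y)|Y-f(X_A,W)|,\qquad D_B(Q)=\KL(Q_{X_A,Y,W_B}\,\|\,P_A\otimes\rho^B),
$$
\begin{equation}\label{tau}
\tau(e)=\min_{A\subsetneq\alpha}\ \min_{Q\in\mathcal Q_A:\ Err(Q)\le e}\ \max_{\emptyset\ne B\subset[b]}\frac{D_B(Q)}{|B|},
\end{equation}
where an empty minimum is $+\infty$. If $A$ and $f$ are held fixed, the corresponding minimum is a convex nonincreasing function of $e$. So $\tau$ is a minimum of finitely many such functions, and $\tau(e-)=\tau(e)$ for all but finitely many $e$.

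\begin{Th}\label{fixed}
Let $n\to\infty$ and $N/\log n\to c\in(0,\infty)$. The probability of right identification by \eqref{cv} tends to $1$ if $c\,\tau(e_*)>1$, and to $0$ if $c\,\tau(e_*-)<1$. If $\rho$ is uniform, the maximum in \eqref{tau} can be replaced by the single term $D_{[b]}(Q)/b$.
\end{Th}

{\it Proof.} Replacing the estimated penalties by $\psi$, and $K|S_k|$ by $N$, changes all average losses by $o_\p(1)$ uniformly in $\beta$ and in the predictor. This has two consequences. First, if the empirical laws of $(X_\beta,Y)$ on all folds converge to $Q$, then $\CV(\beta)\to Err(Q)$. In particular $\CV(\alpha)\to e_*$ in probability. Second, by Lemma \ref{train}, uniformly in $\beta$,
\begin{equation}\label{low}
\CV(\beta)\ge Err(\widehat Q_\beta)-o_\p(1),
\end{equation}
where $\widehat Q_\beta$ is the empirical law on the whole sample.

We use the method of types (Dembo and Zeitouni (1998), Section 2.1). A sample of size $N$ from a law $P$ on a finite set has polynomially many possible empirical laws $Q$, each with probability $\exp\{-N\KL(Q\|P)+O(\log N)\}$.

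Suppose that $1/c<\tau'<\tau(e_*)$. By compactness there is $\delta>0$ with the following property. If $Err(Q)\le e_*+\delta$ and the marginal of $Q$ on $(X_A,Y)$ is within $\delta$ of $P_A$, then $D_B(Q)\ge\tau'|B|$ for some nonempty $B$. In view of \eqref{low}, outside an event of vanishing probability, wrong identification forces this inequality for the empirical law of some $A$ and some $|B|$ irrelevant factors. Its probability is at most $N^{O(1)}\sum_{l=1}^rn^le^{-N\tau'l}$, which tends to zero.

Suppose now that $c\,\tau(e_*-)<1$. Choose $A$ and $Q\in\mathcal Q_A$ with $Err(Q)<e_*$ and $cD_B(Q)<|B|$ for all nonempty $B$. Condition on ${\bf X}_\alpha$ and the responses, and group the observations by the fold and the value of $(X_A,Y)$. In each group prescribe the frequencies of the values $w$ by rounding $Q(w|x_A,y)$. Let $\cE$ be the set of $b$-tuples of columns with these frequencies. The marginal on $B$ of the uniform law on $\cE$ is uniform on the analogous set for $W_B$. Its density is the reciprocal of the probability of that set, namely $\exp\{ND_B(Q)+o_\p(N)\}$. So, with probability tending to one, Lemma \ref{second} applies with $L=n^{1-\delta}$ for some $\delta>0$, and some $b$ irrelevant columns form an element of $\cE$. Together with $A$ they give a collection whose score tends to $Err(Q)<e_*$.

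Finally let $\rho$ be uniform and $Q\in\mathcal Q_A$. For subgroups $V$ of $\Z_q^b$ put
$$
\varphi(V)=\log|V|-H_Q\big((v\cdot W)_{v\in V}\,\big|\,X_A,Y\big),
$$
where $H$ is the entropy. Since $|V||V'|=|V+V'||V\cap V'|$ and entropy is submodular, \eqref{super} holds with $D=0$. For a basis with matrix $g$, the value $\varphi(V_B)$ is $D_B$ for the law of $(X_A,Y,gW)$. Passing from $W$ to $gW$ changes neither $Err$ nor $D_{[b]}$. For the basis of Lemma \ref{exchange} the maximum in \eqref{tau} equals $D_{[b]}(Q)/b$. $\square$

\medskip
The first part of this proof adapts the packing and covering arguments of information theory (El Gamal and Kim (2011)). The threshold depends neither on $K$ nor on the way the penalty is estimated.

\medskip
{\bf Example 1}. Let all factors be independent and uniform, and $\psi\equiv1$. Let
\begin{equation}\label{noise}
Y=F(X_\alpha)(-1)^{Z_\gamma},
\end{equation}
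where $F$ takes values $\pm1$ and $Z_\gamma$ is an independent Bernoulli variable with mean $\gamma\in(0,1/2)$. Assume that $F$ depends on each of its arguments. Here $e_*=2\gamma$. If $Err(Q)\le e_*$, Fano's inequality gives
$$
D_{[b]}(Q)\ge I_Q(W;Y|X_A)\ge H(Y|X_A)-H(Z_\gamma)=I(X_{\alpha\setminus A};Y|X_A),
$$
with equality for $W=X_{\alpha\setminus A}$. A small change of this last law lowers its error, so $\tau$ is continuous at $e_*$. The threshold is therefore
$$
N=\max_{A\subsetneq\alpha}\frac{(r-|A|)\log n}{I(X_{\alpha\setminus A};Y|X_A)}.
$$
This is the classical threshold for a known $F$ (Malyutov (1978)), although MDR does not know $F$. For the first model of Bulinski and Rakitko (2014) it is about $13.55\log n$, and the maximum is attained at $A=\{2,3\}$. Every runner-up in their Tables 1 and 4 contains this pair.

\medskip
In the same simulations a collection of four factors has 81 cells, and there are 500 or 1000 observations. This suggests letting the table grow with the sample. Fix $q$ and $K$, let $K$ divide $N$, and suppose that
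\begin{equation}\label{regime}
r\to\infty,\qquad N/M\to\lambda\in(0,\infty),\qquad(r\log n)/M\to\kappa\in(0,\infty).
\end{equation}
All factors are independent and uniform. The response is given by \eqref{noise}, where $F$ is now drawn once, uniformly among all functions $\Z_q^r\to\{-1,1\}$. Put $\sigma=1-2\gamma$.

A cell is described by the vector $c=(c_{k,y})$ of its numbers of observations in fold $k$ with response $y=\pm1$. Write $|c|=\sum c_{k,y}$, $d_k=c_{k,1}-c_{k,-1}$ and $d=\sum_kd_k$. For $|t|\le1$ let $\cP_t$ be the law under which the $c_{k,y}$ are independent Poisson variables with means $\lambda(1+ty)/(2K)$. Let $\E_t$ be the corresponding expectation and $\bar c=\E_0c$.

We study procedures that maximize the sum $G(\beta)$ of $g(c)$ over the cells of $\beta$. Call $g$ {\it admissible} if $g(c)=O(1+|c|)$, if $g$ is unchanged when the two responses are interchanged, and if $m(t)=\E_tg$ is strictly increasing on $[0,1]$. We need three such functions:
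$$
g_K=\sum_{k=1}^Kd_k\,\sgn(d-d_k),\qquad g_{\rm tr}=|d|,
$$
$$
g_*=\log\frac{d(\cP_\sigma+\cP_{-\sigma})}{2\,d\cP_0}=\frac{|c|}2\log(1-\sigma^2)+\log\cosh(d\,{\rm artanh}\,\sigma).
$$
When all penalties equal one, $\CV=1-G/N$ for $g=g_K$. In the same way $g_{\rm tr}$ gives the training error, while $g_*$ gives the log-likelihood ratio. To see that $m$ increases, note that $\cP_t(d=j)>\cP_t(d=-j)$ for $t,j>0$, and likewise for $d-d_1$. Then use the identities $\E_tg_K=\lambda t\,\E_t\sgn(d-d_1)$ and $\frac{\partial}{\partial t}\E_th(d)=\frac\lambda2\E_t[h(d+1)-h(d-1)]$.

For $s\in\mathbb R$ and $u\in\mathbb R^{2K}$ define
$$
\Lambda_t(s,u)=\log\E_te^{sg(c)+\langle u,c-\bar c\rangle},\qquad J(a)=\sup_{s,u}\{sa-\Lambda_0(s,u)\},\qquad R(g)=J(m(\sigma)).
$$

\begin{Th}\label{growing}
Assume \eqref{regime} and let $g$ be admissible.

{\rm(i)} The probability of right identification by $G$ tends to $1$ if $\kappa<R(g)$, and to $0$ if $\kappa>R(g)$.

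{\rm(ii)} One has $R(g)\le R(g_*)=\KL\big(\frac12(\cP_\sigma+\cP_{-\sigma})\,\|\,\cP_0\big)$. If $\kappa>R(g_*)$ and $\alpha$ is chosen uniformly at random, then every procedure finds $\alpha$ with probability tending to $0$.
\end{Th}

{\it Proof.} For $A\subset\alpha$ let $F_A(x_A)$ be the average of $F$ over the other $b=r-|A|$ arguments. Let $\omega_A$ be the average of $F_A^2$. It has mean $q^{-b}$, and changing one value of $F$ changes it by at most $4/M$. The bounded differences inequality and a union bound over the $2^r\le M$ sets $A$ give
\begin{equation}\label{omega}
\max_A|\omega_A-q^{-b}|\to0
\end{equation}
in probability. We may therefore fix a sequence of functions $F$ satisfying \eqref{omega}. The sum $\bf N$ of the vectors $c$ over the cells is the same for all collections, and ${\bf N}=M\bar c+o_\p(M)$.

Let $\beta\cap\alpha=A$, and put $t(x)=\sigma F_A(x_A)$ for each cell $x$. The cell vectors of $\beta$ are distributed as independent vectors with laws $\cP_{t(x)}$, conditioned on every fold having $N/K$ observations. This condition has probability $e^{-o(M)}$, the same for all $\beta$. By Markov's inequality,
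\begin{equation}\label{chern}
\p\big(sG(\beta)+\langle u,{\bf N}-M\bar c\rangle\ge zM\big)\le\exp\Big\{-zM+\sum_x\Lambda_{t(x)}(s,u)+o(M)\Big\}.
\end{equation}
The function $m$ is even, and $\Lambda_t(s,0)=sm(t)+O(s^2)$ uniformly in $|t|\le1$ as $s\to0$. For $\beta=\alpha$ we have $t(x)=\pm\sigma$. Taking $u=0$ and small $s$ of either sign, we get $G(\alpha)/M\to m(\sigma)$ in probability.

{\it The case $\kappa<R(g)$.} Let $\beta\ne\alpha$. Then $|t(x)|\le\sigma$ and $\omega_A\le1/2+o(1)$. So for large $r$ at least a quarter of the cells have $t(x)^2\le3\sigma^2/4$. Hence the average of $m(t(x))$ is at most $m(\sigma)-2\delta$ for a constant $\delta>0$. By \eqref{chern} with $u=0$ and small $s>0$,
$$
\p\big(G(\beta)\ge(m(\sigma)-\delta)M\big)\le e^{-\delta'M}
$$
for a constant $\delta'>0$. Choose $0<\eta<\min\{1,\delta'/\kappa\}$. There are at most $2^rn^{\eta r}=e^{\eta\kappa M+o(M)}$ collections with $b\le\eta r$. With probability tending to one they all lose to $\alpha$.

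For $b>\eta r$ the average of $t(x)^2$ tends to zero uniformly. Since $\Lambda_t$ is continuous in $t$, the sum in \eqref{chern} equals $M\Lambda_0(s,u)+o(M)$. Choose $s,u,z$ with
$$
\kappa+\Lambda_0(s,u)<z<sm(\sigma).
$$
Necessarily $s>0$, because $\Lambda_0(s,u)\ge sm(0)$ by Jensen's inequality. Sum \eqref{chern} over at most $n^r=e^{\kappa M+o(M)}$ collections. With probability tending to one they all have $G(\beta)/M\le z/s+o(1)$, and $z/s<m(\sigma)$. So identification is right.

{\it The case $\kappa>R(g)$.} Under the law $\frac12(\cP_t+\cP_{-t})$ the vector $(g(c),c)$ has mean $(m(t),\bar c)$. The variational formula for the divergence gives
\begin{equation}\label{dv}
J(m(t))\le\KL\big(\tfrac12(\cP_t+\cP_{-t})\,\|\,\cP_0\big)<\infty,\qquad0\le t<1.
\end{equation}
So the convex function $J$ is continuous at $m(\sigma)$. Choose $a>a'>m(\sigma)$ with $J(a)<\kappa$.

Condition on the responses, and let $p$ be the probability that $r$ given irrelevant factors have $G>a'M$. Their cell vectors are distributed as $M$ independent vectors with law $\cP_0$, conditioned to have sum $\bf N$. Thus $p$ is at least the probability that such independent vectors have both $G>a'M$ and sum $\bf N$.

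Fix a small $\varepsilon>0$. The number $J(a)$ is the value at $(a,\bar c)$ of the Cram\'er transform of $(g(c),c)$, and all exponential moments of this vector are finite. By Cram\'er's theorem (Dembo and Zeitouni (1998), Theorem 2.2.30), its average over the first $\lfloor(1-\varepsilon)M\rfloor$ cells is within $\varepsilon^2$ of $(a,\bar c)$ with probability at least $e^{-MJ(a)-o(M)}$. To reach the sum $\bf N$, the remaining cells must then have a prescribed sum of the form $\varepsilon M(\bar c+O(\varepsilon))$. By Stirling's formula this has probability at least $e^{-O(\varepsilon)M}$. Their contribution to $G$ is then $O(\varepsilon)M$.

For small $\varepsilon$ we conclude that $p\ge e^{-\kappa'M}$ for some $\kappa'<\kappa$, with probability tending to one. Consequently
$$
(n-r)p^{1/r}\ge\exp\{(\kappa-\kappa'+o(1))\,q^r/r\},
$$
which grows faster than $C=20r^2q^{3r^2}$. The event $G>a'M$ is model-free. By \eqref{miss} it occurs for some collection of irrelevant factors with probability tending to one, and this collection beats $\alpha$. This proves (i).

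The inequality $R(g)\le\KL(\frac12(\cP_\sigma+\cP_{-\sigma})\|\cP_0)$ is \eqref{dv}. For $g_*$ equality follows by taking $s=1$ and $u=0$. Now let $G$ correspond to $g_*$. Given $\alpha$, and after averaging over $F$, the sample has density $e^{G(\alpha)}$ with respect to the law under which the responses are fair signs independent of the factors. So the probability that a procedure finds a uniformly chosen $\alpha$ is at most
$$
\p(G(\alpha)>zM)+e^{zM}\Big/\binom nr.
$$
Here $G(\alpha)/M\to R(g_*)$ in probability and $\log\binom nr=\kappa M+o(M)$. Both terms tend to zero if $R(g_*)<z<\kappa$. $\square$

\medskip
The ratio $R(g)/R(g_*)$ is a natural measure of efficiency. If the best procedure can handle $n$ factors, the procedure based on $g$ can handle $n^{R(g)/R(g_*)+o(1)}$.

\begin{Cor}\label{five}
Let ${\rm eff}(g)=\lim_{\lambda\to\infty}\lim_{\sigma\to0}R(g)/R(g_*)$. Then
\begin{equation}\label{eff}
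{\rm eff}(g_K)=\frac{4(1-1/K)}{\pi+2(K-1)/\sqrt{2K-3}},\qquad{\rm eff}(g_{\rm tr})=\frac1{\pi-2}.
\end{equation}
The first expression is maximal exactly at $K=5$, and it tends to zero as $K\to\infty$.
\end{Cor}

\begin{center}
\begin{tabular}{c|ccccccccc|c}
\hline
$K$&2&3&4&{\bf 5}&6&7&8&9&10&training\\
\hline
eff&.389&.489&.515&{\bf .519}&.515&.507&.498&.489&.480&.876\\
\hline
\end{tabular}

\smallskip
Table 1: The values of \eqref{eff}.
\end{center}

{\it Proof.} Put $h=(d^2-|c|)/2$. This is the sum of $Y^iY^j$ over the pairs of observations in a cell, so $\E_0h^2=\lambda^2/2$. Expanding $\prod_j(1\pm\sigma Y^j)$ gives $|e^{g_*}-1-\sigma^2h|\le\sigma^42^{|c|}$. By dominated convergence, as $\sigma\to0$,
$$
R(g_*)\sim\sigma^4\lambda^2/4,\qquad m(\sigma)-m(0)=\sigma^2\E_0(gh)+O(\sigma^4)
$$
for $g=g_K$ and $g=g_{\rm tr}$. The Hessian of a Cram\'er transform at the mean is the inverse covariance matrix. Hence $J(a)\sim(a-m(0))^2/(2v_g)$ as $a\to m(0)$, where $v_g$ is the residual variance of $g$ after linear regression on $c$ under $\cP_0$. The inner limit is therefore $2(\E_0gh)^2/(\lambda^2v_g)$.

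As $\lambda\to\infty$, the vector $(c-\bar c)/\sqrt\lambda$ converges with all moments to a nondegenerate Gaussian vector. The variables $d_k/\sqrt\lambda$ become independent $\mathcal N(0,1/K)$ variables $\xi_k$. Let $\xi$ be their sum. Then $h/\lambda$ becomes $(\xi^2-1)/2$, and $g/\sqrt\lambda$ becomes $\Gamma=\sum_k\xi_k\,\sgn(\xi-\xi_k)$ or $\Gamma=|\xi|$ respectively. In both cases $\Gamma$ is an even function of the Gaussian vector, and so is uncorrelated with it. Thus
$$
{\rm eff}(g)=\frac{(\E\,\Gamma(\xi^2-1))^2}{2\,\var\Gamma}.
$$
For $\Gamma=|\xi|$ the numerator is $2/\pi$ and the variance is $1-2/\pi$.

For cross-validation $\E\Gamma=0$ and $\E\Gamma\xi^2=2\E|\xi-\xi_1|=2\sqrt{2(1-1/K)/\pi}$. Put $\xi'=\xi-\xi_1-\xi_2$. Conditioning on $\xi'$, we find
\begin{align*}
\E\big[\xi_1\sgn(\xi_2+\xi')\,\xi_2\,\sgn(\xi_1+\xi')\big]
&=\E\big(\E[\xi_1\sgn(\xi_1+\xi')\,|\,\xi']\big)^2\\
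&=\frac2{\pi K}\E e^{-K\xi'^2}=\frac2{\pi K\sqrt{2K-3}}.
\end{align*}
So $\var\Gamma=1+2(K-1)/(\pi\sqrt{2K-3})$, and \eqref{eff} follows. The denominator in \eqref{eff} increases with $K$. For $K\ge11$ the efficiency is therefore less than $4/(\pi+20/\sqrt{19})<0.518$. Table 1 covers the other values. $\square$

\begin{Rem}
The growth of the cross-validation variance like $\sqrt K$ for the majority rule was found by Nachum et al.\ (2026). Corollary \ref{five} shows how it is balanced in identification against the loss of training data. The outcome agrees with the recommendation of Motsinger and Ritchie (2006). The advantage of the training error concerns collections of one size only. We do not address the choice of $r$.
\end{Rem}

\vskip 10mm
\noindent 5. LIMIT THEOREM FOR THE MINIMAL ERROR ESTIMATE

Now let $r$ be fixed and let all factors be independent with a common law $\rho$ having positive probabilities. Let $Y=\pm1$ be nondegenerate and independent of $X$. Following Bulinski and Rakitko (2014), take $\psi(y)=1/\p(Y=y)$. The estimates $\widehat\psi_k$ and $\widetilde\psi_k$ are the inverse frequencies in $S_k$ and in its complement. Every predictor then has true error 2.

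Let $v$ be the largest variance of $f(X_{[r]})$ over $f:\Z_q^r\to\{-1,1\}$, and let $\mathcal M$ be the set of maximizers. For $f\in\mathcal M$ and $A\subset[r]$ put $w_f(A)=v^{-1}\var\E(f(X_{[r]})|X_A)$. Set $\theta_f=0$ if $w_f(A)>|A|/r$ for some $A$. Otherwise set
$$
\theta_f=\p\big(\zeta_A<0\mbox{ for all nonempty }A\subsetneq[r]\mbox{ with }w_f(A)=|A|/r\big),
$$
where $(\zeta_A)$ is a centered Gaussian vector with covariances $w_f(A\cap A')-w_f(A)w_f(A')$. In particular $\theta_f=1$ if $w_f(A)<|A|/r$ for all nonempty $A\subsetneq[r]$. Let $\Theta=\sum_{f\in\mathcal M}\theta_f$. Constants of this type, and the truncation used below, come from the theory of random energy models (Bovier and Kurkova (2004), Bolthausen and Kistler (2009)).

\begin{Th}\label{gumbel}
Let $n\to\infty$ and $(\log n)^7=o(N)$. Define $u_n(z)$ by $\binom nr(1-\Phi(u_n(z)))=e^{-z}$, where $\Phi$ is the standard normal distribution function. Then for every real $z$
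$$
\p\bigg(\sqrt{\frac{N\p(Y=1)\p(Y=-1)}v}\,\Big(2-\min_\beta\CV(\beta)\Big)\le u_n(z)\bigg)\to\exp\{-\Theta e^{-z}\}.
$$
If $\rho$ is uniform, then $\Theta>0$.
\end{Th}

{\it Proof.} Write $u=u_n(z)$. Then $u=\sqrt{2r\log n}+o(1)$, and a change of $u$ by $o(1/u)$ amounts to a change of $z$ by $o(1)$. Condition on the responses. We may assume that the number $N_{k,y}$ of responses $y$ in $S_k$ is $N\p(Y=y)/K+O(\sqrt N)$.

For $j\in S_k$ let $a_j$ be $Y^j/N_{k,Y^j}$ times a common positive constant, chosen so that $\sum_ja_j^2=1/v$. These weights are $O(N^{-1/2})$ and sum to zero on each fold. Since $|y-f|=1-yf$, the variable in the theorem is the maximum over $\beta$ of
$$
T(\beta)=\sum_k\sum_{j\in S_k}a_j\widehat f_k(X_\beta^j),
$$
up to a multiplier $1+O(N^{-1/2})$ that may be ignored. For nonconstant $f$ with values $\pm1$ put $Z(\beta,f)=\sum_ja_jf(X_\beta^j)$. These variables are centered, and their variances are at most one and bounded away from zero.

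{\it Step 1: removing the cross-validation.} The predictor $\widehat f_k$ maximizes a sum $\sum_{j\notin S_k}a_j'f(X^j_\beta)$. Its weights sum to zero and can be scaled so that $a_j'-a_j=O(1/N)$. By Hoeffding's inequality, replacing $a_j'$ by $a_j$ changes this sum by $O_\p(\sqrt{(\log n)/N})=o_\p(1/u)$, uniformly in $\beta$ and $f$. Lemma \ref{train}, with signs reversed, gives
$$
\max_\beta T(\beta)\le\max_{\beta,f}Z(\beta,f)+o_\p(1/u).
$$

For the opposite direction fix $\beta$, $f$, $k$ and a cell $x$. Put $Z=Z(\beta,f)$ and
$$
U=f(x)\sum_{j\notin S_k}a_j'\ind\{X_\beta^j=x\}.
$$
This variable is centered. Its covariance with $Z$ is $\p(X_\beta=x)(1-f(x)\E f)\sum_{j\notin S_k}a_ja_j'$, which is bounded below by a positive constant. Hence $\var(Z-sU)\le1-\delta$ for some constants $s,\delta>0$. By Bernstein's inequality,
$$
\p(Z>u,\ U\le0)\le\p(Z-sU>u)=o(n^{-r}).
$$
If $U>0$, then $\widehat f_k(x)=f(x)$. So, with probability tending to one, every pair with $Z(\beta,f)>u$ has $\widehat f_1=\ldots=\widehat f_K=f$ and $T(\beta)=Z(\beta,f)$. It remains to find the limit of $\p(\max Z\le u)$.

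{\it Step 2: Gaussian approximation.} We use Proposition 2.1 of Chernozhukov et al.\ (2017). It applies to a sum of $N$ independent centered vectors in $\mathbb R^l$ with coordinates $O(N^{-1/2})$, when the coordinates of the sum have variances bounded away from zero. Probabilities of rectangles then differ from those for the Gaussian vector with the same covariance by $O((\log^7(lN)/N)^{1/6})$. Here $l=O(n^r)$, so this error tends to zero.

We may thus assume that $Z(\beta,f)=\mathcal G(f(X_\beta))$, where $\mathcal G$ is the centered Gaussian process on functions of $X$ with $\E\mathcal G(h)\mathcal G(h')={\sf cov}(h,h')/v$. A function $f\notin\mathcal M$ gives a variance less than one, and can be discarded by the union bound.

{\it Step 3: truncation.} Identify subsets of $\beta$ with subsets of $[r]$. For $f\in\mathcal M$ put $Z_A=\mathcal G(\E(f(X_\beta)|X_A))$. For $\delta\ge0$ let $E_\delta(\beta,f)$ be the event that $Z=Z(\beta,f)>u$ and
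\begin{equation}\label{trunc}
Z_A\le\sqrt{2|A|w_f(A)\log n}-\delta\quad\mbox{for all }A\subsetneq\beta\mbox{ with }w_f(A)>0.
\end{equation}
The variable $Z_A$ has variance $w_f(A)$, and there are $O(n^{l})$ distinct such variables with $|A|=l$. Since $1-\Phi(\sqrt{2l\log n})=o(n^{-l})$, conditions \eqref{trunc} with $\delta=0$ hold for all pairs $(\beta,f)$ with probability tending to one.

We have $Z_A=w_f(A)Z+\zeta_A$, where $(\zeta_A)$ is independent of $Z$ and has the covariances stated above. Given $Z>u$, we have $Z=\sqrt{2r\log n}+o_\p(1)$. In the limit, the condition for $A$ therefore holds if $w_f(A)<|A|/r$, fails if $w_f(A)>|A|/r$, and becomes $\zeta_A\le-\delta$ in the case of equality. So the expected number of events $E_\delta$ that occur tends to $\Theta_\delta e^{-z}$, where $\Theta_\delta\uparrow\Theta_0=\Theta$ as $\delta\downarrow0$. Functions with $w_f(A)>|A|/r$ for some $A$ contribute $o(1)$, and we discard them.

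{\it Step 4: Poisson approximation.} Fix $\delta>0$. Each event $E_\delta(\beta,f)$ is independent of the family of events whose collections are disjoint from $\beta$. By Theorem 1 of Arratia et al.\ (1989), the probability that no event occurs differs from $\exp\{-\sum\p(E_\delta)\}$ by at most $b_1+b_2$. Here $b_1$ is the sum of products of probabilities over ordered pairs of events with intersecting collections, and $b_2$ is the sum of joint probabilities over such pairs of distinct events. Clearly $b_1=O(1/n)$.

If $\beta=\beta'$ and $f\ne f'$, the correlation of $Z$ and $Z'=Z(\beta',f')$ is a constant less than one. So the joint probability is $o(n^{-r})$. Let now $A=\beta\cap\beta'$ with $0<|A|<r$, and put $w=w_{f'}(A)\le|A|/r$. The variable $Z'-Z_A'$ has variance $1-w$ and is independent of $Z$. By the Cauchy--Schwarz inequality,
$$
\sqrt{|A|w}+\sqrt{(r-|A|)(1-w)}\le\sqrt r.
$$
Hence for large $n$ the event $E_\delta(\beta',f')$ implies $Z'-Z_A'\ge\sqrt{2(r-|A|)(1-w)\log n}$. This is also true if $w=0$, when $Z_A'=0$. The joint probability is therefore $O(n^{-r})\,o(n^{|A|-r})$, while there are $O(n^{2r-|A|})$ such pairs. Thus $b_2\to0$.

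So the probability that no event $E_\delta$ occurs tends to $\exp\{-\Theta_\delta e^{-z}\}$. The probability that some $E_0\setminus E_\delta$ occurs is at most $(\Theta-\Theta_\delta)e^{-z}+o(1)$. Letting $\delta\to0$ proves the limit relation.

Finally let $\rho$ be uniform. Before the Gaussian approximation, the event $\max_fZ(\beta,f)>u$ is model-free, so \eqref{two} applies to it. Letting $N\to\infty$ with $n$ fixed carries \eqref{two} over to the Gaussian variables. For them $n^rp\ge e^{-z}$. Hence $\p(\max Z>u)$ is bounded away from zero, and $\Theta>0$. $\square$

\medskip
{\bf Example 2}. Let $r=2$ and let the factors be uniform on three levels. Then $v=80/81$, and $\mathcal M$ consists of the 252 functions that take one of their values on exactly four of the nine cells. These four cells have row counts $(2,1,1)$, $(2,2,0)$ or $(3,1,0)$ in some order. The corresponding values of $w_f(\{1\})$ are $0.1$, $0.4$ and $0.7$, and columns are treated alike. Thus $\theta_f=0$ for the 72 functions whose four cells contain a full row or column, and $\theta_f=1$ for the others. So $\Theta=180$. Independent collections would give $252$ in its place, which means that the search acts as $\frac57\binom n2$ independent trials.

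\begin{Rem}
Step 1 shows that, for collections at the extreme level, all $K$ training samples produce the same predictor. For fixed $r$, cross-validation within each collection therefore removes none of the optimism caused by the search. If a nonuniform $\rho$ gives $\Theta=0$, Theorem \ref{gumbel} only shows that the level $u_n(z)$ is too high.
\end{Rem}

\vskip 10mm
\noindent BIBLIOGRAPHY

\setlength{\parindent}{0pt}\setlength{\parskip}{3mm}

Arratia, R., Goldstein, L., Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.} \textbf{17}, 9--25.

Beretta, L., Harms, N., Koch, C. (2026). Feature selection and junta testing are statistically equivalent. {\it Proc. ACM-SIAM Symposium on Discrete Algorithms.} arXiv:2505.04604.

Bollob\'as, B. (1981). Threshold functions for small subgraphs. {\it Math. Proc. Cambridge Philos. Soc.} \textbf{90}, 197--206.

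Bolthausen, E., Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. {\it Ann. Appl. Probab.} \textbf{16}, 1--14.

Bolthausen, E., Kistler, N. (2009). On a nonhierarchical version of the generalized random energy model, II: ultrametricity. {\it Stochastic Process. Appl.} \textbf{119}, 2357--2386.

Bovier, A., Kurkova, I. (2004). Derrida's generalised random energy models 1: models with finitely many hierarchies. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{40}, 439--480.

Bulinski, A. (2013). Central limit theorem related to MDR-method. arXiv:1301.6609.

Bulinski, A., Kozhevin, A. (2016). Modification of the MDR-EFE method for stratified samples. arXiv:1606.06763.

Bulinski, A.V., Rakitko, A.S. (2014). Simulation and analytical approach to the identification of significant factors. arXiv:1406.1138.

Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. {\it Ann. Probab.} \textbf{45}, 2309--2352.

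Dembo, A., Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications.} Second edition. Springer, New York.

El Gamal, A., Kim, Y.-H. (2011). {\it Network Information Theory.} Cambridge University Press.

Fan, J., Shao, Q.-M., Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. {\it Ann. Statist.} \textbf{46}, 989--1017.

Frankston, K., Kahn, J., Narayanan, B., Park, J. (2021). Thresholds versus fractional expectation-thresholds. {\it Ann. of Math.} \textbf{194}, 475--495.

Kearns, M., Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. {\it Neural Comput.} \textbf{11}, 1427--1453.

Kistler, N., Sebastiani, G. (2021). On a nonhierarchical generalization of the Perceptron GREM. arXiv:2106.07279.

Malyutov, M.B. (1978). The separating property of random matrices. {\it Math. Notes} \textbf{23}, 84--91.

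Motsinger, A.A., Ritchie, M.D. (2006). The effect of reduction in cross-validation intervals on the performance of multifactor dimensionality reduction. {\it Genet. Epidemiol.} \textbf{30}, 546--555.

Nachum, I., Urbanke, R., Weinberger, T. (2026). Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.

Pattin, K.A., et al. (2009). A computationally efficient hypothesis testing method for epistasis analysis using multifactor dimensionality reduction. {\it Genet. Epidemiol.} \textbf{33}, 87--94.

Ritchie, M.D., et al. (2001). Multifactor-dimensionality reduction reveals high-order interactions among estrogen-metabolism genes in sporadic breast cancer. {\it Am. J. Hum. Genet.} \textbf{69}, 138--147.

Scarlett, J., Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. {\it IEEE Trans. Inform. Theory} \textbf{63}, 593--620.

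\end{document}
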